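# The Second Gradient Is Necessary in Individual Sharpness-Aware Minimization: Exact Accuracy Barriers for $k$ Gradients per Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Individual sharpness-aware minimization perturbs each source domain, or each mini-batch, separately and minimizes the average of the worst-case losses. Its usual implementation takes two gradients per domain, and many methods try to remove the second. We determine what any algorithm can achieve if it may call each freshly drawn domain at most $k$ times. We consider smooth losses with nonvanishing domain gradients and a strongly convex total loss, in dimension $d$ and at a small perturbation radius $\rho$.

In high dimension, the best possible error in locating the minimizer has order $\rho^k$. Improving on it takes order $d^2$ domains when $k=1$ and order $d$ domains when $k\ge2$. With unlimited domains, memory and computation, the best possible error has order $\rho^{2k}$. Since ignoring sharpness already gives error $O(\rho)$, a one-gradient method needs order $d^2$ domains to improve on ordinary training by more than a constant factor in the worst case.

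All the lower bounds hold with total loss $\frac12\|\theta\|^2$, for which global sharpness minimization is trivial. We also show that the gradient reuse in DGSAM gives individual sharpness the wrong sign. Finally, a method of random depth converges to the exact minimizer with $1+O(\rho^2)$ calls per domain on average.

## 1 Introduction

A model trained on a few hospitals or cameras is often deployed on others. Domain generalization (DG) studies how to prepare for this using source data alone [5]. One common approach is to seek flat minima [6], frequently through Sharpness-Aware Minimization (SAM) [2].

Song et al. [1] argue that flatness of the total loss is the wrong target, because steep domain losses can cancel and create *fake flat minima*. They propose minimizing the average *individual sharpness*, in which every domain has its own perturbation. When mini-batches play the role of domains, this is $m$-sharpness, to which much of the practical benefit of SAM is attributed [2, 3]. Their algorithm, DGSAM, reuses gradients across $S$ domains to reduce the cost of a step from $2S$ gradients to $S+1$. They ask for a more direct way to minimize individual sharpness.

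Behind this proposal, and other efficient versions of SAM [8, 9, 10], lies a basic question. *Can gradients of other domains replace repeated gradients of the same domain?* We answer it for all algorithms. The table gives the optimal error in locating the sharpness-aware minimizer, up to constants and the sampling error $S^{-1/2}$.

| Calls per domain | Error in high dimension | Domains needed to improve on it | Error with unlimited domains |
|---|---|---|---|
| $1$ | $\rho$ | $d^2$ | $\rho^2$ |
| $2$ | $\rho^2$ | $d$ | $\rho^4$ |
| $k\ge2$ | $\rho^k$ | $d$ | $\rho^{2k}$ |

Every entry has a matching upper and lower bound. Three consequences follow.

First, the second gradient of SAM is necessary in high dimension. A perturbation built from momentum, noise or earlier batches cannot replace it, however much is stored. Ordinary SAM has the optimal order among two-call methods in this regime.

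Second, more data can replace half of the repeated calls, and no more than half. For every $k$, there are two domain distributions that produce exactly the same observations but have different sharpness-aware minimizers.

Third, the repeated calls can be rare. Choosing their number at random removes the bias entirely, with an average overhead of $O(\rho^2)$.

## 2 Preliminaries and Related Work

### 2.1 Domain Generalization

Following [5], the source domains are drawn independently from a distribution $P$. We identify a domain with its loss $\mathcal L$ and call $\mathcal L_{\rm s}=\mathbb E\mathcal L$ the total loss. A domain may also be a fresh mini-batch or a federated client. Let $\mathbb B_r$ be the closed ball of radius $r$ about the origin of $\mathbb R^d$.

**Assumption 2.1.** Almost surely, $\mathcal L$ is $C^3$ on $\mathbb B_2$ and satisfies there
$$\|\nabla\mathcal L\|\ge1,\qquad |\mathcal L|,\ \|\nabla\mathcal L\|,\ \|\nabla^2\mathcal L\|,\ \|\nabla^3\mathcal L\|\le M,$$
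with operator norms. The total loss is $1$-strongly convex on $\mathbb B_2$, and its minimizer $\theta_0^*$ lies in $\mathbb B_{1/2}$.

This describes the cancellation behind fake flat minima: the domain gradients average to zero at $\theta^*_0$, although none of them is small.

Throughout, $M$ is fixed and exceeds a suitable absolute constant, and $0<\rho\le\rho_0$ for a small constant $\rho_0=\rho_0(M)<1/(4M)$. Positive constants $c,C$, and constants in $O(\cdot)$, depend only on $M$ unless stated otherwise. They may change between lines. Constants $c_k$ may also depend on $k$.

### 2.2 Sharpness-Aware Minimization

Define the worst-case loss of a domain, the average individual sharpness, and the objective by
$$\Phi(\theta)=\max_{\|\epsilon\|\le\rho}\mathcal L(\theta+\epsilon),\qquad \bar{\mathcal S}=\mathbb E[\Phi-\mathcal L],\qquad F=\mathcal L_{\rm s}+\bar{\mathcal S}.$$
By Lemma A.1, $F$ has a unique minimizer $\theta^*_\rho$ in $\mathbb B_1$, and $\|\theta^*_\rho-\theta^*_0\|\le2M\rho$. An error of order $\rho$ is therefore as large as the whole effect of the sharpness term.

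The expansion $\bar{\mathcal S}\approx\rho\,\mathbb E\|\nabla\mathcal L\|$ is well known [4], and the relation between flatness and gradient alignment across domains is studied in [7]. The convergence guarantees in [1, 11, 12] concern the unperturbed loss. The negative results in [11, 13] concern particular algorithms.

Repeated calls to one sample are known to affect rates in stochastic and derivative-free optimization [14, 15, 16]. For the ordinary expected loss, however, one call per sample still gives consistency. For a single quadratic, Carmon and Duchi [17] determine the Krylov complexity of the inner trust-region problem. Our lower bounds must also exclude combining partial information from many domains. We know of no earlier lower bound of this kind for SAM.

### 2.3 Gradient Calls

An algorithm has access to independent losses $\mathcal L_1,\dots,\mathcal L_S\sim P$. A *call* chooses $i$ and $z\in\mathbb B_2$ and receives $(\mathcal L_i(z),\nabla\mathcal L_i(z))$ exactly. A *$k$-call algorithm* calls each domain at most $k$ times. It may randomize, adapt its calls, interleave the domains, and use unlimited memory and computation. The minimax error is
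$$\mathcal E_k(S,d,\rho)=\inf_{k\text{-call algorithms}}\ \sup_P\ \mathbb E\|\hat\theta-\theta^*_\rho\|,$$
where $P$ ranges over the distributions satisfying Assumption 2.1.

On fresh mini-batches, SGD, weight averaging and Momentum-SAM [9] are one-call algorithms. SAM, LookSAM [8] and DGSAM are two-call algorithms.

## 3 Rethinking the Cost of Individual Sharpness

Section 3.1 examines one natural way to reuse gradients. Section 3.2 gives limits that apply to every way of doing so.

### 3.1 Gradient Reuse Pitfalls: The Reversed Sign Problem

DGSAM visits $S$ domains in random order. At each, it computes a gradient and takes a normalized ascent step of length $\rho$. It then calls the first domain again and descends along the sum of all $S+1$ gradients.

**Proposition 3.1.** *Let $P$ be uniform on $S\ge2$ fixed losses and satisfy Assumption 2.1. Let $D(\theta)$ be the mean of the $S+1$ DGSAM gradients, averaged over the order, and put $u_i=\nabla\mathcal L_i(\theta)/\|\nabla\mathcal L_i(\theta)\|$. For fixed $S$, as $\rho\to0$, uniformly on $\mathbb B_1$,*
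$$D(\theta)=\nabla\mathcal L_{\rm s}\Big(\theta+\rho\,\frac{S+2}{2(S+1)}\sum_iu_i\Big)-\frac{S}{2(S+1)}\nabla\bar{\mathcal S}(\theta)+O(\rho^2).$$
*For $S=2$, every zero $\theta\in\mathbb B_1$ of $D$ satisfies*
$$\theta-\theta_0^*=-\tfrac13(\theta^*_\rho-\theta_0^*)+O(\rho^2).$$

The proof is in Appendix B.1. It uses the permutation expansion familiar from Reptile and Fish [18, 19]. Apart from a shift common to all domains, DGSAM with exact gradients *ascends* individual sharpness. With two domains, its stationary point moves away from the intended solution.

### 3.2 Analysis of Worst-Case Error

Our main theorem shows that the limits of gradient reuse go beyond any particular update rule.

**Theorem 3.2.** *For every $k\ge1$, the following hold.*

1. *If $S\le d/(12k^3)$, then $\mathcal E_k(S,d,\rho)\ge\frac12(\rho/20)^k$.*
2. *If $S\le d^2$, then $\mathcal E_1(S,d,\rho)\ge c\rho$.*
3. *If $d\ge2k+1$, then $\mathcal E_k(S,d,\rho)\ge c_k\rho^{2k}$ for every $S$.*

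*All three bounds hold even if the total loss is known to be $\frac12\|\theta\|^2$. In parts 1 and 3, every domain loss can be taken to be a strongly convex quadratic.*

The proofs are in Appendices B.2–B.4. They use three constructions.

For part 1, a vector shared by all domains is hidden behind $k$ random rotations that are private to each domain. Following the gradient through these rotations takes $k+1$ calls. We show that $k$ calls reveal only $O(k^2)$ linear measurements of the vector. Chain constructions go back to [20]. Here the chain must remain hard when information accumulates across domains.

For part 2, each domain adds to $\frac12\|\theta\|^2$ a random linear function of a sphere inversion. Inversion is conformal, so the direction of the added gradient is exactly uniform wherever it is evaluated. A full gradient then carries no more information than one noisy scalar.

For part 3, we perturb a density on symmetric matrices of size $2k+1$ by the determinant differential operator. Such operators are familiar from Radon transforms on matrix spaces [22]. The perturbation is invisible to $k$ matrix–vector products, but changes individual sharpness at order $\rho^{2k}$.

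Global sharpness has no analogue of part 3. It depends only on $\mathcal L_{\rm s}$, which one call per domain estimates consistently.

## 4 Methodology

### 4.1 Limitations of the Last Gradient

Fix a domain and write $g=\nabla\mathcal L$, $H=\nabla^2\mathcal L$, $u=g/\|g\|$ and $\Pi=I-uu^\top$. We use the generalized power iteration [23]:
$$z_0=\theta,\qquad g_j=g(z_j),\qquad z_{j+1}=\theta+\rho\,\frac{g_j}{\|g_j\|}.\tag{1}$$
Here $g_0$ is the SGD direction and $g_1$ is the SAM direction. After $k$ calls, the last gradient $g_{k-1}$ is within $(M\rho)^k$ of $\nabla\Phi(\theta)$.

The same calls also determine the scalar
$$V_k(\theta)=\mathcal L(z_{k-1})+\langle g_{k-1},z_k-z_{k-1}\rangle.$$
Values of smooth maximization problems are typically accurate to twice the order of the approximate maximizer. The next lemma shows that this doubling survives differentiation in $\theta$.

**Lemma 4.1.** *For $\theta\in\mathbb B_{3/2}$, we have $\|\nabla V_k(\theta)-\nabla\Phi(\theta)\|\le(C\rho)^{2k}$.*

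The proof is in Appendix A. The calls do not provide $\nabla V_k$. Its expectation must be estimated across domains, which is where the dimension enters.

### 4.2 Random-Depth SAM

Our first method truncates (1) at a random depth and reweights the increments. This is the debiasing device of [24], used in optimization in [25]. Random switching between SGD and SAM appears in [10].

> **Algorithm 1: Random-Depth SAM**
>
> **Require:** radius $\rho$, cap $k\in\{1,2,\dots,\infty\}$, $p=(2M\rho)^2$, and $\theta_1=0$.
>
> **For** $t=1,\dots,S$:
> 1. Take a fresh domain and an independent integer $K\ge0$ with $\Pr(K\ge j)=p^j$.
> 2. Replace $K$ by $\min\{K,k-1\}$ and compute $g_0,\dots,g_K$ from (1) at $\theta_t$.
> 3. Set $G=g_0+\sum_{j=1}^Kp^{-j}(g_j-g_{j-1})$.
> 4. Let $\theta_{t+1}$ be the projection of $\theta_t-\frac4{t+1}G$ onto $\mathbb B_1$.
>
> **Return** $\theta_{S+1}$.

**Theorem 4.2.** *Algorithm 1 makes at most $k$ calls per domain, and at most $(1-4M^2\rho^2)^{-1}$ in expectation. In every dimension,*
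$$\mathbb E\|\theta_{S+1}-\theta^*_\rho\|\le2(M\rho)^k+\frac{4(M+1)}{\sqrt S}.$$
*For $k=\infty$, the first term is zero.*

The proof is in Appendix C. Taking $P$ uniform on a fixed collection of domains, with resampling, gives a direct method for the objective of [1]. Under Assumption 2.1, it converges to the exact minimizer at a fixed radius.

### 4.3 How More Domains Replace More Calls

Two further estimators show that Theorem 3.2 is tight. In both, $x$ is uniform on the unit sphere.

For $k\ge2$, make the first $k-1$ calls of (1), and put $z=z_{k-2}$ and $w=z_{k-1}-z_{k-2}$. Spend the last call on a random probe:
$$y=\frac{g(z+h\Pi(z)x)-g(z)}h,\qquad \widehat\Delta=\frac{\rho d}{\|g(z)\|}\langle y,w\rangle\,y,\qquad h=\frac\rho d.\tag{2}$$
The probe appears twice in $\widehat\Delta$, so one call supplies two Hessian factors. This estimates the missing increment $g_k-g_{k-1}$.

For any $k\ge1$, we can instead apply the one-point estimator of [26] to $V_k-\mathcal L$, with a smoothing radius $0<h\le\frac12$:
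$$\widehat R=\frac dh\,(V_k-\mathcal L)(\theta+hx)\,x.\tag{3}$$

**Theorem 4.3.** *For $k\ge2$,*
$$\mathcal E_k(S,d,\rho)\le CS^{-1/2}+(C\rho)^k\big(\sqrt{d/S}+\rho\big).$$
*For $k\ge1$,*
$$\mathcal E_k(S,d,\rho)\le CS^{-1/2}+C\rho\,(d^2/S)^{1/4}+(C\rho)^{2k}.$$

The proof is in Appendix C. Together, the three theorems give the table in the introduction.

**Corollary 4.4.** *For fixed $k$, with constants independent of $\rho$,*
$$\lim_{S\to\infty}\sup_d\mathcal E_k\asymp\rho^k,\qquad \sup_d\lim_{S\to\infty}\mathcal E_k\asymp\rho^{2k}.$$
*Moreover, fix a sufficiently small $\eta>0$ and then a sufficiently small $\rho$. As $d\to\infty$, the least $S$ with $\mathcal E_k\le\eta\rho^k$ is $\Theta(d^2)$ for $k=1$ and $\Theta(d)$ for $k\ge2$.*

## 5 Discussion and Future Directions

The accuracy of individual sharpness minimization depends on how often a single domain can be revisited. The average overhead can be close to zero, but any fixed cap on the number of calls leaves an error that no amount of data removes.

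The lower bounds apply to domains that are called a bounded number of times, such as fresh mini-batches or clients that participate once. They do not restrict a method that revisits a few fixed domains indefinitely. Proposition 3.1 and Theorem 4.2 address that setting. All our results concern the optimization objective and make no claim about test accuracy.

Two questions remain open. For $k\ge2$ and errors between $\rho^{2k}$ and $\rho^{k+1}$, we only place the dimension dependence between $d$ and $d^2$. Our upper bounds also exclude interpolating minima, where the domain gradients vanish. Beyond DG, meta-learning and personalized federated learning also average the value of an inner problem, and may have similar barriers.

# Appendix

## A Properties of the Worst-Case Loss

**Lemma A.1.** *For $\theta\in\mathbb B_{3/2}$, the loss has a unique maximizer $z_*$ on $\theta+\mathbb B_\rho$, and*
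$$\|z_j-z_*\|,\ \|z_{j+1}-z_j\|\le\rho(M\rho)^j.$$
*With $J_*=(I-\rho\,Du(z_*))^{-1}$,*
$$\nabla\Phi(\theta)=g(z_*),\qquad\nabla^2\Phi(\theta)=H(z_*)J_*=H(\theta)+O(\rho).$$
*The objective $F$ is $\frac12$-strongly convex on $\mathbb B_{3/2}$. Its minimizer satisfies $\|\theta^*_\rho-\theta^*_0\|\le2M\rho$ and $\nabla F(\theta_\rho^*)=0$.*

*Proof.* The Jacobian $Du=\Pi H/\|g\|$ has norm at most $M$ and is $C$-Lipschitz. Thus $T(z)=\theta+\rho u(z)$ is an $M\rho$-contraction of $\theta+\mathbb B_\rho$.

Since $g$ never vanishes, any maximizer lies on the boundary, with gradient along the outward normal. It is therefore the unique fixed point of $T$. The two distance bounds follow from $\|z_0-z_*\|=\|z_1-z_0\|=\rho$.

Danskin's theorem gives $\nabla\Phi=g(z_*)$. The implicit function theorem gives $Dz_*=J_*$, with $\|J_*-I\|\le2M\rho$. This proves the Hessian formula. Taking expectations gives strong convexity when $\rho_0$ is small.

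Finally, $\|\nabla F(\theta_0^*)\|\le M\rho$. The minimizer is thus within $2M\rho<\frac12$ of $\theta_0^*$, and is interior to $\mathbb B_1$. ∎

*Proof of Lemma 4.1.* Let $J_j=Dz_j(\theta)$. Then $J_0=I$ and $J_{j+1}=I+\rho\,Du(z_j)J_j$, so
$$\|J_{j+1}-J_*\|\le M\rho\|J_j-J_*\|+C\rho\|z_j-z_*\|.$$
By induction, $\|J_{k-1}-J_*\|\le(C\rho)^k$.

Put $z=z_{k-1}$, $\delta=z-z_*$ and $H_*=H(z_*)$. Then $\|\delta\|\le(M\rho)^k$. Differentiating
$$V_k=\mathcal L(z)+\langle g(z),\theta-z\rangle+\rho\|g(z)\|$$
gives
$$\nabla V_k=g(z)+J_{k-1}^\top H(z)(z_k-z).$$
Taylor's theorem gives
$$g(z)=g(z_*)+H_*\delta+O(\|\delta\|^2),\qquad z_k-z=T(z)-T(z_*)-\delta=-J_*^{-1}\delta+O(\|\delta\|^2).$$
Consequently,
$$\nabla V_k-\nabla\Phi=(H_*-J_*^\top H_*J_*^{-1})\delta+O\big((C\rho)^{2k}\big).$$
The matrix $H_*J_*=\nabla^2\Phi$ is symmetric, so $J_*^\top H_*=H_*J_*$. The linear term vanishes. ∎

## B Proofs of Section 3

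### B.1 Proof of Proposition 3.1

Let $H_i=\nabla^2\mathcal L_i(\theta)$ and $\bar H=S^{-1}\sum_iH_i$. The ascent step of domain $j$ is $\rho u_j+O(\rho^2)$. The first gradient of domain $i$ is therefore
$$\nabla\mathcal L_i(\theta)+\rho H_i\sum_{j\text{ before }i}u_j+O(\rho^2).$$
Each $j\ne i$ precedes $i$ with probability $\frac12$. The extra gradient belongs to a uniform domain and is evaluated at $\theta+\rho\sum_ju_j+O(\rho^2)$. Hence
$$\begin{aligned}(S+1)D(\theta)&=(S+1)\nabla\mathcal L_{\rm s}+\frac\rho2\sum_{i\ne j}H_iu_j+\rho\bar H\sum_ju_j+O(\rho^2)\\&=(S+1)\nabla\mathcal L_{\rm s}+\rho\,\frac{S+2}2\,\bar H\sum_ju_j-\frac\rho2\sum_iH_iu_i+O(\rho^2).\end{aligned}$$
Since $V_1=\mathcal L+\rho\|\nabla\mathcal L\|$, Lemma 4.1 gives $\nabla\bar{\mathcal S}=\frac\rho S\sum_iH_iu_i+O(\rho^2)$. This proves the first claim.

Let $S=2$ and $D(\theta)=0$. Strong convexity gives $\theta=\theta_0^*+O(\rho)$. The two gradients are opposite at $\theta_0^*$, so $u_1+u_2=O(\rho)$ at $\theta$. With $\bar H$ and $\nabla\bar{\mathcal S}$ now evaluated at $\theta_0^*$, the equations $D(\theta)=0$ and $\nabla F(\theta_\rho^*)=0$ become
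$$\bar H(\theta-\theta_0^*)=\tfrac13\nabla\bar{\mathcal S}+O(\rho^2),\qquad\bar H(\theta^*_\rho-\theta_0^*)=-\nabla\bar{\mathcal S}+O(\rho^2).$$
The second claim follows. ∎

### B.2 Proof of Theorem 3.2, Part 1

**The instance.** Let $n=\lfloor d/(k+1)\rfloor$, so that $n\ge6k^2S$. Split $\theta$ into blocks $y_0,\dots,y_k\in\mathbb R^n$ and some spare coordinates. Fix a unit vector $v\in\mathbb R^n$. For each domain, set $O_0=I$, draw independent Haar orthogonal matrices $O_1,\dots,O_k$, and define
$$\mathcal L(\theta)=\tfrac12\|\theta\|^2+4\langle v,O_k^\top y_k\rangle+\tfrac14\sum_{j=1}^k\langle O_j^\top y_j,O_{j-1}^\top y_{j-1}\rangle.$$
The Hessian is $I+A$ with $\|A\|\le\frac12$. On $\mathbb B_2$, the gradient has norm at least $4-3=1$. The total loss is $\frac12\|\theta\|^2$, so Assumption 2.1 holds.

**The minimizer.** The objective $F$ is invariant under sign changes of $y_1,\dots,y_k$ and of the spare coordinates. It is also invariant under orthogonal maps of $y_0$ that fix $v$. By uniqueness,
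$$\theta_\rho^*=(sv,0,\dots,0),$$
where the scalar $s$ does not depend on $v$, by rotational symmetry.

At $\theta=0$, put $1+\lambda=\|g(z_*)\|/\rho$, which lies in $[3/\rho,5/\rho]$. Let $e_j$ be the unit vector with $O_jv$ in block $j$ and zeros elsewhere. The equation $g(z_*)=(1+\lambda)z_*$ gives
$$z_*=4(\lambda I-A)^{-1}e_k=4\sum_{l\ge0}\lambda^{-l-1}A^le_k.$$
On the span of the $e_j$, the matrix $A$ is one quarter of the adjacency matrix of a path. All terms thus have nonnegative $e_0$-coordinate. Keeping only $l=k$,
$$\langle\nabla F(0),e_0\rangle\ge4(4\lambda)^{-k}\ge4(\rho/20)^k.$$
Lemma A.1 gives $\|\nabla^2F\|\le3$, and so $|s|\ge(\rho/20)^k$.

**Information given to the algorithm.** Draw $v$ uniformly from the sphere and fix the internal randomness of the algorithm. We reveal more than the algorithm requests.

We maintain a subspace $E\subset\mathbb R^n$, initially zero. The projection $P_Ev$ and the restrictions to $E$ of all the matrices of all the domains are always revealed. Each block $j\ge1$ of each domain is *closed* or *open*, and is initially closed. Within a domain, $O_jv$ and $O_jO_l^\top$ are revealed for all open $j,l$.

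At the $t$-th call to a domain, put $m=k-t+1\ge1$. Its open blocks are $m+1,\dots,k$. For a query with blocks $y_0,\dots,y_k$, we do the following.

1. For $j=0,\dots,m$ in turn, reveal $O_j^\top y_j$ and add it to $E$.
2. Open block $m$.

The answer is determined by the query, by $O_kv$, and by the vectors $O_jO_l^\top y_l$ with $|j-l|=1$. Block $k$ is open, so $O_kv$ is known. If $l\le m$, then $O_l^\top y_l$ is a known vector in $E$, on which $O_j$ is known. If $l>m$, then both $j$ and $l$ are now open. The revealed information therefore determines the answer.

Each domain causes at most $\sum_{m=1}^k(m+1)\le2k^2$ additions to $E$. There are at most $n/3$ additions in total.

**The conditional law.** Let $\mathcal G_E$ be the group of orthogonal maps fixing $E$ pointwise. We claim that, given the revealed information, the law of the hidden variables is invariant under each of the following maps, for every $R\in\mathcal G_E$:

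- (a) $v\mapsto Rv$, together with $O_j\mapsto O_jR^\top$ for all open blocks of all domains;
- (b) $O_j\mapsto O_jR^\top$ for any single closed block.

This holds initially. By (b), each closed matrix is conditionally Haar among the orthogonal matrices with its given restriction to $E$, and is independent of all other hidden variables.

Consider revealing $a=O_j^\top y_j$ for a closed block. This leaves the law of the other variables unchanged. It leaves $O_j$ Haar subject to its restriction to $E'=E+\operatorname{span}(a)$. For $j=0$, the vector $a$ is already known. In either case, (a) still holds for $\mathcal G_E$, and (b) holds for $\mathcal G_{E'}$.

Next we reveal $P_{E'}v$ and the restrictions to $E'$. These quantities are unchanged by (a) and (b) for $R\in\mathcal G_{E'}$, so conditioning on them preserves both invariances.

Finally, when block $m$ is opened, compose (a) with (b) for that block, using the same $R$. This composition fixes $O_mv$ and the matrices $O_mO_l^\top$ for open $l$. It is the new map (a). The maps (b) for the remaining closed blocks also fix these quantities. The claim follows by induction.

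**Conclusion.** After $a$ is revealed and before $P_{E'}v$ is revealed, (a) shows that $v_\perp=v-P_Ev$ is uniform on a sphere in $E^\perp$. Each addition therefore raises $\|P_Ev\|^2$ by at most $1/(n-\dim E)\le3/(2n)$ in expectation. At termination, $\mathbb E\|v_\perp\|^2\ge\frac12$.

Given everything revealed, $v_\perp$ is symmetric and $\hat\theta$ is fixed. Hence
$$\mathbb E\|\hat\theta-\theta^*_\rho\|\ge|s|\,\mathbb E\|v_\perp\|\ge|s|\,\mathbb E\|v_\perp\|^2\ge\tfrac12(\rho/20)^k.$$
Averaging over the internal randomness shows that the bound holds for some $v$. ∎

### B.3 Proof of Theorem 3.2, Part 2

**The instance.** Let $f(t)=\cos^2(\pi t/2)\mathbf 1_{|t|\le1}$. This is a $C^1$ probability density with $\int (f')^2/f=\pi^2$.

Fix $v^0\in\mathbb R^d$ of norm $4$. Draw $v=v^0+\xi/\sqrt d$, where the coordinates of $\xi$ are independent with density $f$. Then $3\le\|v\|\le5$, and $1\le\|\theta-v\|\le7$ on $\mathbb B_2$.

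For each domain, independently draw $\zeta$ uniformly from the unit sphere and $a,b$ with density $f$. Define
$$\mathcal L(\theta)=\tfrac12\|\theta\|^2+400e^a\,\frac{\langle\zeta,\theta-v\rangle}{\|\theta-v\|^2}+b.$$
With $\nu=(\theta-v)/\|\theta-v\|$, differentiation gives
$$\nabla\mathcal L=\theta+w,\qquad w=\frac{400e^a}{\|\theta-v\|^2}(I-2\nu\nu^\top)\zeta,\qquad\mathcal L=\tfrac12\|\theta\|^2-\langle w,\theta-v\rangle+b.\tag{4}$$
We have $\|w\|\ge400/(49e)>3$. The loss and its first three derivatives are bounded by an absolute constant, and the total loss is $\frac12\|\theta\|^2$. Thus Assumption 2.1 holds.

**The minimizer.** A reflection preserves the uniform law. Hence $\omega=w/\|w\|$ is uniform and independent of $a,b$, for all $\theta$ and $v$. For fixed $v$, this gives
$$\mathbb E\|\nabla\mathcal L(\theta)\|=\mathbb E\big\|\theta+400e^a\|\theta-v\|^{-2}\omega\big\|,$$
where the law of $\omega$ does not depend on $\theta$. The gradient of this expression at zero is $\kappa\phi(v)$, with $\phi(v)=v/\|v\|^4$ and $\kappa=800\,\mathbb Ee^a$.

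By Lemmas 4.1 and A.1, $\nabla F(0)=\rho\kappa\phi(v)+O(\rho^2)$ and $\nabla^2F=I+O(\rho)$. Therefore
$$\theta^*_\rho=-\rho\kappa\phi(v)+O(\rho^2).\tag{5}$$

**The information in one call.** By (4), the answer at $\theta$ is equivalent to the triple
$$\omega,\qquad X=a-\log\|\theta-v\|^2,\qquad Y=b+\langle w,v\rangle,$$
where $w=400e^X\omega$. With respect to uniform measure in $\omega$ and Lebesgue measure in $(X,Y)$, its density is
$$f\big(X+\log\|\theta-v\|^2\big)\,f\big(Y-\langle w,v\rangle\big).$$
The score in $v$ is
$$\frac{f'(a)}{f(a)}\,\nabla_v\log\|\theta-v\|^2-\frac{f'(b)}{f(b)}\,w.$$
Given $v$ and the past, it has mean zero and expected squared norm at most $C$.

We now apply the van Trees argument [21]. Fix the randomness of the algorithm, and assume without loss of generality that it calls all $S$ domains. Let $p$ be the joint density of $v$ and the answers. The prior score and the $S$ call scores are orthogonal, so
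$$\mathbb E\|\nabla_v\log p\|^2\le\pi^2d^2+CS.$$
The density $p$ is $C^1$ and compactly supported in $v$. For any bounded estimator $\hat v$, integration by parts gives $\mathbb E\langle\hat v-v,\nabla_v\log p\rangle=d$. By Cauchy–Schwarz and $S\le d^2$,
$$\mathbb E\|\hat v-v\|^2\ge\frac{d^2}{\pi^2d^2+CS}\ge c.$$

Choose $\hat v$ in the support of the prior to minimize $\|\hat\theta+\rho\kappa\phi(\hat v)\|$. The support has diameter $2$, so $\mathbb E\|\hat v-v\|\ge c$. On the annulus $3\le\|v\|\le5$, the map $\phi$ is injective and its inverse has an absolute Lipschitz constant. By (5) and the triangle inequality,
$$\mathbb E\|\hat\theta-\theta^*_\rho\|\ge\tfrac12\rho\kappa\,\mathbb E\|\phi(\hat v)-\phi(v)\|-C\rho^2\ge c\rho$$
when $\rho_0$ is small. ∎

### B.4 Proof of Theorem 3.2, Part 3

**The instance.** Split $\theta$ into $t\in\mathbb R$, $y\in\mathbb R^{2k}$ and spare coordinates, and put $\tilde y=(1,y)$. Consider symmetric matrices indexed by $0,\dots,2k$, written as
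$$W=\begin{pmatrix}w_0&b^\top\\ b&B\end{pmatrix},$$
with the Frobenius inner product. Let $\partial_{ij}$ be the derivative in the direction $\frac12(e_ie_j^\top+e_je_i^\top)$, where the $e_i$ are the standard basis vectors. Define
$$\mathsf D=\det(\partial_{ij})=\sum_\pi\operatorname{sgn}(\pi)\prod_{i=0}^{2k}\partial_{i\pi(i)}.$$
Each term is of one of two kinds. Either it contains $\partial_{00}$ and no derivative in $b$, or it contains two derivatives in $b$ and $2k-1$ derivatives in $B$.

For a small $\delta$ depending on $k$, let $q_0$ be the uniform density on $\|W\|_F\le\delta$. Let $q$ be a smooth radial probability density supported inside this ball. Choose $\eta>0$, depending on $k$, so that
$$p_\pm=q_0\pm\eta\,\mathsf Dq\ge0.$$
The operator $\mathsf D$ annihilates affine functions. Integration by parts shows that $p_\pm$ are probability densities with mean zero.

Under $P_\pm$, draw $W\sim p_\pm$ and choose one of the following losses with equal probability:
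$$\tfrac12\|\theta\|^2-4t,\qquad\qquad\mathcal L_W(\theta)=\tfrac12\|\theta\|^2+4t+\tfrac12\tilde y^\top W\tilde y.$$
Both are strongly convex quadratics whose derivative in $t$ has absolute value at least $2$ on $\mathbb B_2$. The total loss is $\frac12\|\theta\|^2$, so Assumption 2.1 holds.

**The two distributions are indistinguishable.** Fix $x_1,\dots,x_k\in\mathbb R^{2k+1}$, and let
$$\mathcal N=\{W:Wx_1=\dots=Wx_k=0\}.$$
Every $\Xi\in\mathcal N^\perp$ has the form $\sum_{j\le k}(x_jr_j^\top+r_jx_j^\top)$. Its rank is at most $2k$, so $\det\Xi=0$.

The Fourier transform of $\mathsf Dq$ is a constant multiple of $\det(\Xi)\hat q(\Xi)$, and thus vanishes on $\mathcal N^\perp$. This restriction is the Fourier transform of the continuous function $Z\mapsto\int_{Z+\mathcal N}\mathsf Dq$ on $\mathcal N^\perp$. Hence
$$\int_{Z+\mathcal N}\mathsf Dq=0\quad\text{for every }Z.\tag{6}$$

Now let $\varphi(W)$ be the bounded output of a deterministic procedure that observes $k$ adaptively chosen products $Wx_j$. After $j$ answers, the consistent matrices form an affine subspace $\mathcal A_j$. We show by backward induction that $\int_{\mathcal A_j}\varphi\,\mathsf Dq=0$.

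For $j=k$, the function $\varphi$ is constant on $\mathcal A_k$, and (6) applies. For $j<k$, the next query is the same throughout $\mathcal A_j$. The possible subspaces $\mathcal A_{j+1}$ are therefore parallel, and Fubini's theorem gives the inductive step. At $j=0$, we obtain $\int\varphi\,p_+=\int\varphi\,p_-$.

A call to $\mathcal L_W$ is determined by the query and $W\tilde y$. Fix the randomness of the algorithm and all domains but one. By the preceding argument, changing the remaining domain from $P_+$ to $P_-$ preserves the law of the output. Changing the domains one at a time shows that $\hat\theta$ has the same law under $P_+$ and $P_-$, for every $S$.

**The minimizers are different.** Both $p_\pm$ are even in $b$. The objectives $F_\pm$ are thus even in $y$, and they are also even in the spare coordinates. Their minimizers have the form $(t_\pm,0)$.

Let $\Phi(t,W)$ be the worst-case value of $\mathcal L_W$ around $(t,0)$, and put $r=4+t\in[3,5]$. The maximizer lies on the boundary of the ball and has zero spare coordinates. Therefore
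$$\Phi(t,W)=\tfrac12t^2+4t+\tfrac12\rho^2+\tfrac12w_0+\rho r\,\psi(b/r,\rho B/r),$$
where
$$\psi(b,B)=\max_{\|e\|\le1}\Big\{\sqrt{1-\|e\|^2}+b^\top e+\tfrac12e^\top Be\Big\}.$$
Near $(b,B)=(0,0)$, the maximizer is the unique small solution of $e/\sqrt{1-\|e\|^2}=b+Be$. By the implicit function theorem, $\psi$ is smooth there. Since $\nabla_b\psi=e$,
$$\nabla_b^2\psi(0,B)=(I-B)^{-1}.\tag{7}$$

The terms of $\mathsf D$ containing $\partial_{00}$ annihilate $\Phi$. Counting the derivatives in the other terms gives
$$\mathsf D\Phi(t,W)=(\rho/r)^{2k}\chi(b/r,\rho B/r),\qquad\chi=\mathsf D\psi.\tag{8}$$
By (7), $\chi(0,0)=\frac12\mathsf D[b^\top B^{2k-1}b]$.

The polynomial $b^\top B^{2k-1}b$ sums the products of the entries of $W$ along the closed walks
$$0\to i_1\to\dots\to i_{2k}\to0,\qquad i_j\ge1.$$
A permutation term of $\mathsf D$ acts nontrivially on such a product only if the two have the same multiset of undirected edges. A walk is connected, so the permutation must be a single cycle of length $2k+1$. Every such cycle has sign $+1$ and contributes a positive amount. Hence $\chi(0,0)>0$.

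Differentiating (8) in $t$ gives
$$\partial_t\mathsf D\Phi=\rho^{2k}\big(-2k\,r^{-2k-1}\chi(0,0)+O_k(\delta)\big),$$
uniformly over $|t|\le1$, $\rho\le\rho_0$ and $\|W\|_F\le\delta$. Choose $\delta$ so that the expression in parentheses is at most $-c_k$. Since $\mathsf D$ has odd order, integration by parts yields
$$\partial_t(F_+-F_-)(t,0)=\eta\int\partial_t\Phi\;\mathsf Dq=-\eta\int q\,\partial_t\mathsf D\Phi\ge c_k\rho^{2k}.$$
Evaluate this at $t_+$ and use $\|\nabla^2F_-\|\le C$. It follows that $|t_+-t_-|\ge c_k\rho^{2k}$. The output has the same law in both problems, so its expected error is at least $|t_+-t_-|/2$ in one of them. ∎

## C Convergence Analysis

### C.1 A Lemma for Biased Gradients

The following estimate is standard.

**Lemma C.1.** *Suppose that, for every $\theta\in\mathbb B_1$, a fresh domain yields an estimator $G$ with*
$$\|\mathbb EG-\nabla F(\theta)\|\le\beta,\qquad\mathbb E\|G\|^2\le\sigma^2.$$
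*Then projected descent on $\mathbb B_1$ with steps $\gamma_t=4/(t+1)$ satisfies*
$$\mathbb E\|\theta_{S+1}-\theta_\rho^*\|\le2\beta+4\sigma/\sqrt S.$$

*Proof.* Put $r_t=\|\theta_t-\theta_\rho^*\|$. Strong convexity and $2\beta r_t\le r_t^2/2+2\beta^2$ give
$$\mathbb Er_{t+1}^2\le(1-\gamma_t/2)\,\mathbb Er_t^2+2\gamma_t\beta^2+\gamma_t^2\sigma^2.$$
For $a_t=\mathbb Er_t^2-4\beta^2$, this implies
$$t(t+1)a_{t+1}\le(t-1)t\,a_t+16\sigma^2.$$
Summing gives $a_{S+1}\le16\sigma^2/(S+1)$. Jensen's inequality completes the proof. ∎

### C.2 Proof of Theorem 4.2

The expected number of calls is at most $\sum_{j\ge0}p^j=(1-p)^{-1}$.

By Lemma A.1, $\|g_j-g_{j-1}\|\le(M\rho)^j$. The $j$-th increment of $G$ thus has $L^2$ norm at most $p^{-j/2}(M\rho)^j=2^{-j}$. Hence $\sigma\le M+1$, also when $k=\infty$.

The expectations telescope to $\mathbb EG=\mathbb Eg_{k-1}$, which is within $(M\rho)^k$ of $\nabla F$. For $k=\infty$, they telescope to $\nabla F$ itself. Apply Lemma C.1. ∎

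### C.3 Proof of Theorem 4.3

**First bound.** Toss a fair coin for each domain, and compute either $G=2g_{k-1}$ or $G=2\widehat\Delta$. Each choice uses $k$ calls.

Evaluate $g$, $H$ and $\Pi$ at $z=z_{k-2}$, and recall that $\|w\|\le\rho(M\rho)^{k-2}$. Taylor's theorem gives
$$z_k-z_{k-1}=\rho\big(u(z+w)-u(z)\big)=\frac{\rho\,\Pi Hw}{\|g\|}+O(\rho\|w\|^2).$$
All the points $z_j$ are within $2\rho$ of $z$. Hence
$$g_k-g_{k-1}=\frac{\rho\,H\Pi Hw}{\|g\|}+O(\rho^2\|w\|).$$

In (2), $y=H\Pi x+O(\rho/d)$, and so
$$\widehat\Delta=\frac{\rho d}{\|g\|}H\Pi xx^\top\Pi Hw+O(\rho^2\|w\|).$$
Since $\mathbb Exx^\top=I/d$,
$$\mathbb E_x\widehat\Delta=g_k-g_{k-1}+O(\rho^2\|w\|),\qquad\mathbb E_x\|\widehat\Delta\|^2\le C\rho^2d\|w\|^2.$$
Also $\|\mathbb Eg_k-\nabla F\|\le(M\rho)^{k+1}$. Lemma C.1 therefore applies with $\beta\le(C\rho)^{k+1}$ and $\sigma\le C+(C\rho)^k\sqrt d$.

**Second bound.** For $S<d^2$, the bound follows from Theorem 4.2. Otherwise, put $h=\frac12(d^2/S)^{1/4}$. Toss a fair coin, and compute either $G=2\nabla\mathcal L(\theta)$ or $G=2\widehat R$. Each choice uses at most $k$ calls.

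Write $R=V_k-\mathcal L$, so that $|R|\le2M\rho$. By the divergence theorem, $\mathbb E_x\widehat R$ is the average of $\nabla R$ over $\theta+\mathbb B_h$. By Lemma 4.1, $\nabla R$ is within $(C\rho)^{2k}$ of $\nabla(\Phi-\mathcal L)$ on this ball. By Lemma A.1, the latter gradient is $C\rho$-Lipschitz. Thus
$$\beta\le C\rho h+(C\rho)^{2k},\qquad\sigma\le C+C\rho d/h.$$
Lemma C.1 and the choice of $h$ give the stated bound. ∎
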